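# Quasi-Polynomial Exact Semidefinite Formulations for Pools with Few Outputs and Comparable Input Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow through a pool in the pooling problem is a nonnegative rank-one $m\times n$ matrix with bounds on its row sums, column sums and overall sum. The known exact formulation of the convex hull of these matrices has about $2^{m+n}$ pieces, so it is exponentially large even for a pool with two outputs. We prove that, for $m\ge n$ and $B$-bit integer bounds, the convex hull has an exact semidefinite formulation of size $2^n\rho^2\,2^{O(\log^3(mB))}$. Here $\rho$ is the ratio between the longest and the shortest nondegenerate interval allowed for a row sum. The formulation is therefore quasi-polynomial when $n$ is polylogarithmic and $\rho$ is quasi-polynomial. An exponential dependence on $n$ is necessary even when $\rho=1$. The proof combines an exact doubly nonnegative formulation for the products of one continuous variable with the solutions of a dynamic program, and a branching argument that makes affine Lagrange multipliers sufficient for flow conservation.

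**Keywords:** pooling problem; convexification; semidefinite programming; extended formulations

## 1 Introduction

Refineries and mines blend raw materials of different qualities into products that must meet given specifications. If the materials go directly into the products, the best blend is found by a linear program (LP). If they first pass through shared tanks or stockpiles, all streams leaving a tank must have the same composition. This nonconvex requirement defines the *pooling problem* (Haverly, 1978).

The problem is NP-hard already with a single pool (Alfaki and Haugland, 2013), and its solution depends on strong relaxations. These include the LP relaxation of the $PQ$-formulation (Tawarmalani and Sahinidis, 2002), mixed-integer relaxations (Dey and Gupte, 2015), and convex hulls of aggregated sets of fixed dimension (Luedtke et al., 2020).

Dey et al. (2020) described the flow through a pool as a rank-one matrix, with one row per source and one column per outgoing arc. They obtained a compact polyhedral convex hull when only the row sums and the overall sum are bounded, and showed that the hull need not be polyhedral once the column sums are bounded too. Jalilian and Kocuk (2023) proved that the hull with all three kinds of bounds is second-order cone representable. Their formulation is a disjunction of $mn2^{m+n-2}$ pieces, so they turned to polyhedral outer-approximations.

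A similar obstacle appears in box-constrained quadratic programming. The exact formulations of Dey and Khajavirad (2025) and Khajavirad (2026) are exponential in the number of variables that multiply a squared variable. The natural semidefinite relaxation can be inexact for a submodular objective in four variables (Burer et al., 2026).

The matrices of interest are often far from square. In the mining instances of Boland et al. (2015), a stockpile may hold material from dozens of deliveries but typically has two or three outgoing arcs. To our knowledge, no exact formulation of subexponential size was known even for two columns and equal row bounds.

We give an exact semidefinite formulation that is exponential only in the smaller dimension, provided that the ranges allowed for the sums along the longer side are comparable. The size is quadratic in the ratio $\rho$ of these ranges, and quasi-polynomial in the larger dimension and the bit length. In particular, the capacities may have exponentially many distinct subset sums. We also show that the exponential dependence on the smaller dimension is unavoidable. We do not know whether the factor $\rho^2$ can be removed.

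Section 2 states and proves these results. Section 3 applies them to the pooling problem, and Section 4 concludes.

**Notation:** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The all-ones vector is $e$ and the $k$-th unit vector is $e_k$.

## 2 Main Results

For nonnegative bounds $l\le u$, $l'\le u'$ and $L\le U$, consider
$$\tilde{\mathcal T}=\{X\in\mathbb R_+^{m\times n}:\ l\le Xe\le u,\ \ l'\le X^\top e\le u',\ \ L\le e^\top Xe\le U,\ \ \operatorname{rank}(X)\le1\}.$$
By transposing, we assume $m\ge n$.

A *semidefinite formulation* of a set expresses it as an affine image of the solution set of linear equations and linear matrix inequalities. Its *size* is the total order of the matrix inequalities, where a linear inequality has order one. We use the following standard rules (Balas, 1998; Ben-Tal and Nemirovski, 2001).

- Affine images and additional equations do not increase the size.
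- Sizes add under intersection.
- Homogenization gives the conic hull of a compact convex set with one more inequality. It gives the convex hull of $k$ such sets with the sum of their sizes plus $k$.

Empty sets are always discarded from unions.

**Theorem 1.** *Suppose that $m\ge n$ and that all bounds are integers smaller than $2^B$, where $B\ge2$. Let $\rho$ be the ratio of the largest to the smallest nonzero number among $u_1-l_1,\dots,u_m-l_m$, with $\rho=1$ if there is none. Then $\operatorname{conv}(\tilde{\mathcal T})$ has a semidefinite formulation of size*
$$2^n\,\rho^2\,2^{O(\log^3(mB))}.$$

Rational bounds are covered by scaling, which does not change $\rho$. No comparability is required of the column bounds.

The proof has four steps. Section 2.1 eliminates the columns. Section 2.2 convexifies a set in which the total flow is an independent variable. Section 2.3 uses this set for all extreme points except those at which every row sum is close to a bound. Section 2.4 treats these remaining points and completes the proof. The lower bound follows in Section 2.5.

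### 2.1 Reduction to the Row Sums

For a positive vector $d$, define
$$\mathcal K(d,L,U)=\operatorname{conv}\{(r,\,(e^\top r)\,r):\ 0\le r\le d,\ L\le e^\top r\le U\}.$$
The next reduction uses the projective correspondence between fractional and bilinear sets (see He et al., 2023).

**Proposition 1.** *Under the assumptions of Theorem 1, let $d$ list the nonzero numbers $u_i-l_i$. Then $\operatorname{conv}(\tilde{\mathcal T})$ is the convex hull of at most $n2^{n-1}$ compact convex sets. Each has a formulation either of size $O(m)$, or of size one more than that of a set $\mathcal K(d,L',U')$ with integers $0\le L'\le U'\le e^\top d$ and $U'<2^B$.*

*Proof.* A nonzero $X\in\tilde{\mathcal T}$ with row sums $r$, column sums $r'$ and overall sum $s$ equals $rr'^\top/s$. For fixed $r$, this is linear in $r'$, which ranges over the polytope $\{l'\le r'\le u',\ e^\top r'=s\}$. At a vertex of this polytope, all coordinates but one, say the $j$-th, are at a bound.

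Fix $j$ and these bounds. Collect the bounds in a vector $b$ with $b_j=0$. Then
$$X=re_j^\top+\frac rs\,\big(b-(e^\top b)e_j\big)^\top,$$
where $l\le r\le u$ and $s=e^\top r$ lies in $[L,U]\cap[e^\top b+l_j',\,e^\top b+u_j']$.

If $b=0$, the matrices $re_j^\top$ form a polytope with $O(m)$ inequalities. This case also covers $X=0$ when it is feasible.

If $b\ne0$, then $s>0$ and $X$ is linear in $(r/s,r)=(r,sr)/s$. The convex hull of these points is the conic hull of the points $(r,sr)$, cut by the equation that the first block sums to one. Finally, $(r,sr)$ is an affine function of $(\hat r,(e^\top\hat r)\hat r)$, where $\hat r=r-l$. ∎

Until the end of Section 2.4 we study one such set, written $\mathcal K=\mathcal K(d,L,U)$. We let $m$ denote the number of coordinates of $d$ and call them *items*.

A vector $r\in[0,d]$ with $L\le e^\top r\le U$ is *feasible*. It is an *edge point* if it also lies on an edge of the box $[0,d]$. For a fixed sum, the lifted point $(r,(e^\top r)r)$ is linear in $r$. Hence $\mathcal K$ is the convex hull of the lifted edge points.

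A *cover* of some feasible points is a compact convex subset of $\mathcal K$ that contains their lifts. It suffices to cover all edge points with few sets of small size.

### 2.2 One Continuous Variable and a Dynamic Program

For a compact interval $I$ and a finite set $P$ of vectors, let
$$\mathcal M(I,P)=\operatorname{conv}\{(t,\,t^2,\,v,\,tv):\ t\in I,\ v\in P\}.$$
This set does not change if $v$ ranges over $\operatorname{conv}(P)$.

A *layered digraph* of length $N$ and width $w$ has layers $0,\dots,N$ with at most $w$ nodes each. The first and last layers are single nodes. Arcs join consecutive layers, are not parallel, and carry vector labels. The digraph *generates* the set of label sums of its paths from the first layer to the last.

**Theorem 2.** *If $P$ is generated by a layered digraph of length $N$ and width $w$, then $\mathcal M(I,P)$ has a semidefinite formulation of size $(4w)^{O(\log 2N)}$.*

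The proof relies on a splitting property of univariate convex functions. It underlies the shadow measures of Beiglböck and Juillet (2016), and the construction below is that of Beiglböck et al. (2020, Lemma 2).

**Lemma 1.** *Let $F_1,F_2,G$ be continuous convex functions on $[0,1]$ with $F_1+F_2\le G$. Then $G=G_1+G_2$ for continuous convex functions $G_1\ge F_1$ and $G_2\ge F_2$.*

*Proof.* Let $G_1$ be the convex envelope of $G-F_2$ and put $G_2=G-G_1$. Both inequalities follow. Where $G_2>F_2$, the envelope is locally affine, so $G_2$ is locally convex. Where $G_2=F_2$, a supporting line of $F_2$ supports $G_2$. Thus the continuous function $G_2$ has a local supporting line at every interior point, and it is convex. ∎

*Proof of Theorem 2.* By an affine substitution, assume $I=[0,1]$.

**The tree.** We unfold the digraph by the midpoint recursion familiar from parametric shortest paths (Gusfield, 1980). Two nodes joined by a path are represented by a tree as follows.

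- If they lie in consecutive layers, the tree is a leaf labeled by their arc.
- Otherwise its root is a *choice node*, with one child for each node of the middle layer that lies on a path between them. Each child is a *sum node*, whose two subtrees represent the two halves of such a path.

The tree of the whole digraph has $S\le(4w)^{\lceil\log_2N\rceil}$ nodes. Denote its root by $o$ and the label of a leaf $\nu$ by $v_\nu$.

**The formulation.** Let $\Lambda$ be the linear space of vectors $(t_0,t_1,\omega)$, with one coordinate $\omega_\nu$ per tree node, such that:

- $\omega_o=t_0+t_1$;
- both children of a sum node have the value of their parent;
- the values of the children of a choice node add up to the value of their parent.

We take the doubly nonnegative relaxation of this system (cf. Burer, 2009):
$$Y\succeq0,\qquad Y\ge0,\qquad \operatorname{range}(Y)\subseteq\Lambda,\qquad Y_{oo}=1.\tag{1}$$
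Its size is $O(S^2)$. Let the indices $0$ and $1$ refer to $t_0$ and $t_1$. We claim that $\mathcal M(I,P)$ is the image of (1) under
$$Y\mapsto\Big(Y_{0o},\ Y_{00},\ \sum_\nu v_\nu Y_{\nu o},\ \sum_\nu v_\nu Y_{\nu0}\Big).$$
Here and below, sums over $\nu$ run over the leaves. A path selects a set of tree nodes. If $\omega$ is its indicator vector, the outer product of $(t,1-t,\omega)$ with itself satisfies (1). So the image contains $\mathcal M(I,P)$.

**Exactness.** An affine function that is nonnegative on $\mathcal M(I,P)$ corresponds to an inequality
$$G(t)-c(t)^\top v\ge0\qquad(t\in[0,1],\ v\in P),$$
where $c$ is affine and $G$ is a quadratic with leading coefficient $\kappa$. We show that it is nonnegative on the image of (1).

If $\kappa<0$, subtract $|\kappa|t(1-t)$, whose linearization is $|\kappa|Y_{01}\ge0$. The remainder is affine in $t$ and unchanged at $t=0,1$, so it is still nonnegative. Hence we assume $\kappa\ge0$.

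Assign to each leaf the function $c(t)^\top v_\nu$. Working upward, take sums at sum nodes and maxima at choice nodes. This gives a convex function $F_\nu$ at every node, with $F_o\le G$.

Now work downward from $G_o=G$. A choice node passes its function to all its children, and a sum node splits its function by Lemma 1. We obtain convex functions $G_\nu\ge F_\nu$ for which $G-G_\nu$ is also convex. In particular, each $G_\nu$ has a Lipschitz derivative. By the equations of $\Lambda$, we have $\sum_\nu\omega_\nu G_\nu=\omega_oG$.

At a leaf, $h_\nu=G_\nu-c^\top v_\nu$ is convex and nonnegative. Let $\tau_\nu$ minimize it on $[0,1]$. Its tangent $b_\nu$ at $\tau_\nu$ is nonnegative on $[0,1]$, and Taylor's formula gives
$$h_\nu(t)=b_\nu(t)+\int_0^{\tau_\nu}h_\nu''(\lambda)(\lambda-t)^+d\lambda+\int_{\tau_\nu}^1h_\nu''(\lambda)(t-\lambda)^+d\lambda .$$
Define
$$\phi(\lambda)=\sum_{\nu:\ \tau_\nu>\lambda}\omega_\nu h_\nu''(\lambda),\qquad \bar\phi(\lambda)=\sum_{\nu:\ \tau_\nu\le\lambda}\omega_\nu h_\nu''(\lambda).$$
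These are linear forms in $\omega$ with nonnegative coefficients.

Take any $(t,1-t,\omega)\in\Lambda$ with $t\in[0,1]$. Then $\phi+\bar\phi=2\kappa$ almost everywhere. For $\kappa>0$ it follows that
$$\begin{aligned}
G(t)-\sum_\nu\omega_\nu c(t)^\top v_\nu
&=\sum_\nu\omega_\nu b_\nu(t)+\kappa t^2+\int_0^1\phi(\lambda)(\lambda-t)\,d\lambda\\
&=\sum_\nu\omega_\nu b_\nu(t)+\kappa\Big(t-\frac1{2\kappa}\int_0^1\phi\Big)^2+\frac1{2\kappa}\iint_{\lambda<\lambda'}\bar\phi(\lambda)\phi(\lambda')\,d\lambda\,d\lambda'.
\end{aligned}$$
For $\kappa=0$, only the first sum is present.

Write $b_\nu(t)=b_\nu(1)t_0+b_\nu(0)t_1$ and homogenize with $\omega_o$. The result is an identity of quadratic forms on $\Lambda$. Its right side is a square plus a form with nonnegative coefficients. Every $Y$ satisfying (1) is a sum of outer products of vectors in $\Lambda$, so the identity can be evaluated at $Y$. Its right side is then nonnegative, as required. ∎

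We apply Theorem 2 to the sets
$$Z(a,W)=\{z\in\mathbb Z^m:\ 0\le z\le a,\ e^\top z=W\}.$$
They have narrow digraphs because only a carry needs to be remembered, a device also used by Beimel and Weinreb (2006).

**Lemma 2.** *Let $a\in\mathbb Z_+^m$ have entries smaller than $2^b$, and let $W$ be an integer. Each $a_k$ can be split into parts whose subset sums are exactly $0,\dots,a_k$, with $N\le2mb$ parts in total. The parts can be ordered so that, over all selections of parts with total $W$, the amount selected among the first $h$ parts takes at most $4m$ values for each $h$. Consequently, $Z(a,W)$ is generated by a layered digraph of length $N$ and width $4m$.*

*Proof.* Choose $p$ maximal with $2^p-1\le a_k$. Split $a_k$ into $1,2,\dots,2^{p-1}$ and the powers of two in the binary expansion of the remainder. The remainder is at most $2^p-1$, so the subset sums are as claimed. Each power of two occurs at most twice per item.

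Sort all parts in nondecreasing order. If the $h$-th part is $2^c$, the amount selected up to it is less than $4m2^c$. It is also congruent to $W$ modulo $2^c$. These amounts form layer $h$. Selecting a part $2^c$ of item $k$ has label $2^ce_k$, and skipping it has label zero. ∎

Linear maps only change the labels. Fixing a coordinate to $0$ or $a_k$ only deletes arcs. Adding a set of two vectors costs two more layers. For any set $P$ obtained from $Z(a,W)$ in these ways, with $b=O(B+\log m)$, Theorem 2 shows that
$$\mathcal M(I,P)\text{ has a formulation of size }2^{O(\log^2(mB))}.\tag{2}$$

### 2.3 Edge Points with a Direct Cover

Suppose that
$$r=v+(t-e^\top v)e_j\ \text{ is feasible for all }v\in P\text{ and }t\in I.\tag{3}$$
Then $e^\top r=t$, and $(r,tr)$ is linear in $(t,t^2,v,tv)$. So a linear image of $\mathcal M(I,P)$ covers these points. We use this twice.

**Sums near $L$ or $U$.** Let $L\le\sigma\le\sigma'\le U$ be integers with no subset sum of $d$ strictly between them. An edge point with sum in $[\sigma,\sigma']$ lies on an edge, in some direction $j$, along which the sum runs through all of $[\sigma,\sigma']$. It is therefore covered by (3) with
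$$I=[\sigma,\sigma'],\qquad P=Z\big(d-(\sigma'-\sigma)e_j,\ \sigma\big).$$
Thus $2m$ covers take care of all edge points whose sum is within one of $L$ or $U$.

The other edge points have their sums in the interior of $[L+\frac12,U-\frac12]$. Split this interval at its midpoint, and split each half at distances $1,2,4,\dots$ from the nearer of $L$ and $U$. This gives $O(B)$ closed *basic intervals*. The length of each is at most its distance from $\{L,U\}$.

**Points in the middle of an edge.** From now on, rescale $d$, $L$, $U$ and the basic intervals so that $1\le d_k\le\rho$ for all $k$. Set
$$\delta=\frac{10^{-4}}{m\rho},\qquad\eta=\frac\delta m,\qquad a_k=\Big\lfloor\frac{d_k}\eta\Big\rfloor.$$
The $a_k$ have $O(B+\log m)$ bits. For $j\in[m]$ and an integer $0\le W\le e^\top a$, define
$$P(j,W)=\big\{(d_kz_k/a_k)_{k\in[m]}:\ z\in Z(a,W),\ z_j=0\big\}\subseteq[0,d].$$
The rounding satisfies
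$$\eta\le d_k/a_k\le(1+2\delta)\eta,\qquad\sum_k(d_k-\eta a_k)\le\delta.\tag{4}$$
Hence $\eta W\le e^\top v\le\eta W+\delta$ for all $v\in P(j,W)$.

Every edge point has the form $v+\theta e_j$, where $0\le\theta\le d_j$ and $v$ is a vertex of the box lying in some $P(j,W)$. Condition (3) holds for $P(j,W)$ and
$$I=[\eta W+\delta,\ \eta W+d_j]\cap[L,U].$$
This covers the edge points with $\delta\le\theta\le d_j-\delta$. For $W=0$ we use $I=[0,d_j]\cap[L,U]$ instead, which covers every $\theta$.

The substitution $r\mapsto d-r$ maps $\mathcal K$ affinely onto $\mathcal K(d,e^\top d-U,e^\top d-L)$. It exchanges the cases $\theta\ge d_j-\delta$ and $\theta\le\delta$. So it remains to treat $\theta\le\delta$ with $W\ge1$.

### 2.4 Edge Points Close to a Vertex

Fix $j$ and $W\ge1$, and put $P=P(j,W)$. Let $I$ be the intersection of a basic interval with $[\eta W,\eta W+2\delta]$. Intersections of length zero can be ignored, since the others contain all sums that remain to be covered.

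Let $I^+$ be $I$ extended by its own length on each side. Then $I^+\subseteq[L,U]$. Moreover, $|t-e^\top v|\le4\delta$ for $t\in I^+$ and $v\in P$.

**Proposition 2.** *The points $v+\theta e_j$, where $v\in P$ is a vertex of the box, $0\le\theta\le\delta$ and $e^\top v+\theta\in I$, have a cover of size $2^{O(\log^3(mB))}$.*

Condition (3) can fail here, because $t-e^\top v$ may be negative. We therefore impose the equation $t=e^\top r$ only after convexification, and we recover exactness by branching.

A *restriction* $\pi$ declares some items *empty* ($v_k=0$) and some items other than $j$ *full* ($v_i=d_i$). Let $P_\pi$ consist of the points of $P$ that obey it, and define
$$C_\pi=\big\{(r,y):\ (e^\top r,\ e^\top y,\ r,\ y)\in\mathcal M\big(I,\ P_\pi+\{0,\delta e_j\}\big)\big\}.$$
This set contains the lifts of the points in Proposition 2 with $v\in P_\pi$. It need not lie in $\mathcal K$.

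Fix an inequality $\gamma+(c^0)^\top r+(c^1)^\top y\ge0$ that is valid for $\mathcal K$, and put $c_k(t)=c_k^0+c_k^1t$. For an affine function $\mu$, let
$$f_\mu(t,r)=\gamma+\sum_kr_kc_k(t)+(t-e^\top r)\,\mu(t).$$
We say that $\pi$ *settles* the inequality if, for some affine $\mu$,
$$f_\mu(t,v+\theta e_j)\ge0\qquad\text{for all }t\in I,\ v\in P_\pi,\ \theta\in[0,\delta].$$
The inequality then holds on $C_\pi$, because the linearization of $(t-e^\top r)\mu(t)$ vanishes there.

Validity for $\mathcal K$ will be used in only one way. Let $r\in[0,d]$ satisfy $r_k\le\delta$ and $r_i=d_i$. Let $t\in[L,U]$, and let $x,x'\in[0,\frac12]$ satisfy $x-x'=t-e^\top r$. Then $r+xe_k-x'e_i$ is feasible and has sum $t$. This gives, for every $\mu$, the *exchange inequality*
$$f_\mu(t,r)+x\,(c_k-\mu)(t)+x'\,(\mu-c_i)(t)\ge0.\tag{5}$$

The next two lemmas give two ways to settle the inequality.

**Lemma 3.** *Suppose that for every $t\in I$, the restriction $\pi$ has an empty item $k$ and a full item $i$ with $c_k(t)\le c_i(t)$. Then $\pi$ settles the inequality.*

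*Proof.* The minimum of $c_k$ over the empty items is concave, and the maximum of $c_i$ over the full items is convex. Both are piecewise linear, and the first is at most the second on $I$. So an affine $\mu$ lies between them on $I$. Apply (5) to the items attaining the minimum and the maximum at $t$. Its last two terms are nonpositive. ∎

**Lemma 4.** *Let $\bar v\in P$ be a vertex of the box, and put*
$$\alpha(t)=\min_{k:\ \bar v_k=0}c_k(t),\qquad\beta(t)=\max_{i:\ \bar v_i=d_i}c_i(t),\qquad g=\alpha-\beta .$$
*If $g\ge0$ on a subinterval of $I$ of positive length, then some restriction on at most four items, obeyed by $\bar v$, settles the inequality.*

*Proof.* Both index sets are nonempty, since $\bar v_j=0$ and $W\ge1$. Put $\Delta(t)=t-e^\top\bar v$. As $g$ is concave, $\{t\in I:g(t)\ge0\}$ is an interval $[\lambda_1,\lambda_2]$ with $\lambda_1<\lambda_2$.

Let $\mu_0$ be the affine function that, at each of $\lambda_1$ and $\lambda_2$, equals $\alpha$ if $\Delta\ge0$ there and equals $\beta$ otherwise. The functions $p=\alpha-\mu_0$ and $q=\mu_0-\beta$ are concave, add up to $g$, and are nonnegative at $\lambda_1$ and $\lambda_2$. If one of these two points is interior to $I$, both functions vanish there. Hence
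$$p,q\ge0\text{ on }[\lambda_1,\lambda_2],\qquad p,q\le0\text{ on the rest of }I.\tag{6}$$

Let $H_0(t)=f_{\mu_0}(t,\bar v)$, a polynomial of degree at most two. On $I$, inequality (5) gives
$$H_0+|\Delta|\,p\ge0\ \text{ where }\Delta\ge0,\qquad H_0+|\Delta|\,q\ge0\ \text{ where }\Delta\le0.\tag{7}$$
In particular, $H_0\ge0$ on $I\setminus(\lambda_1,\lambda_2)$.

We will find an affine $\mu$ and a point $t^*\in[\lambda_1,\lambda_2]$ with the following properties, where $H(t)=f_\mu(t,\bar v)$:

- (a) $H\ge0$ on $I$;
- (b) $\beta(t^*)\le\mu(t^*)\le\alpha(t^*)$;
- (c) $\mu\le c_j$ on $[\lambda_1,\lambda_2]$;
- (d) $|\mu-\mu_0|\le200\,(g^++H)$ on $I$.

If $H_0\ge0$ on $I$, take $\mu=\mu_0$ and $t^*=\lambda_1$, and go to Step 3.

**Step 1: The multiplier.** Otherwise $H_0$ is strictly convex and is negative exactly on an open interval $J\subseteq(\lambda_1,\lambda_2)$. By (7), $\Delta$ has no zero in $J$. For $\xi\in[0,1]$, define $\mu_\xi$ as follows.

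- If $\Delta>0$ on $J$, let $b=c_j-\mu_0$ and $\mu_\xi=\mu_0+\xi b$. Then $b\ge p$ everywhere.
- If $\Delta<0$ on $J$, take any full item $i$ of $\bar v$, and let $b=\mu_0-c_i$ and $\mu_\xi=\mu_0-\xi b$. Then $b\ge q$ everywhere.

In both cases every $\mu_\xi$ satisfies (c). We write Steps 1 and 2 for the first case. The second is obtained by exchanging $p$ and $q$.

On the closure of $J$, the quadratic $H_\xi=f_{\mu_\xi}(\cdot,\bar v)$ equals $H_0+\xi|\Delta|b$, and $b\ge0$. By (7), $H_1\ge0$ on $J$. Let $\xi>0$ be the least value with $H_\xi\ge0$ on $J$, and put $\mu=\mu_\xi$.

For $0\le\xi'<\xi$, the quadratic $H_{\xi'}$ is negative at some $t'\in J$ and nonnegative at both ends of $J$. So it is nonnegative on $\mathbb R\setminus J$. Also, $\xi'b(t')<p(t')$ by (7). Let $\xi'\uparrow\xi$, and let $t^*$ be a cluster point of the points $t'$. In the limit, $H\ge0$ on $\mathbb R$, $H(t^*)=0$, and $0\le\xi b(t^*)\le p(t^*)$. This proves (a) and (b), and it shows that
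$$H(t)=\kappa\,(t-t^*)^2\quad\text{for some }\kappa\ge0.$$

**Step 2: Proof of (d).** Fix $t\in I$. In this step, functions without an argument are evaluated at $t$. Put
$$E=\xi b,\qquad g^*=g(t^*),\qquad\Sigma=g^*+|g|+|E|.$$
The reflected points $t_1=2t-t^*$ and $t_2=2t^*-t$ lie in $I^+$. They satisfy $H(t_1)=4H$ and $H(t_2)=H$. For every concave function $\varphi$,
$$\varphi(t_1)\le2\varphi(t)-\varphi(t^*),\qquad\varphi(t_2)\le2\varphi(t^*)-\varphi(t).\tag{8}$$

The concave functions $\alpha-\mu$ and $\mu-\beta$ lie in $[0,g^*]$ at $t^*$. By (6), their absolute values at $t$ are at most $|g|+|E|$. So both are at most $2\Sigma$ at $t$, $t_1$ and $t_2$.

Apply (5) at $\bar v$ with $\min\{x,x'\}=\frac14$, using the items that attain $\alpha$ and $\beta$. Since $|\Delta|\le4\delta$ on $I^+$, we obtain
$$-g(t')\le4H(t')+\varepsilon\quad\text{for }t'\in\{t,t_1,t_2\},\qquad\text{where }\varepsilon=32\delta\Sigma.\tag{9}$$
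At $t$, and at $t_1$ together with (8), this gives
$$g^-\le4H+\varepsilon,\qquad g^*\le2g^++16H+\varepsilon .$$

For $t_2$, consider the concave function $\psi=(1-\xi)p+q+\xi b$. It is at least $g$ everywhere. Moreover, $\psi(t^*)\le2g^*$, and $\psi(t)\ge E-g^-$ by (6). Thus (8) and (9) yield
$$E-g^--4g^*\le-\psi(t_2)\le-g(t_2)\le4H+\varepsilon.$$
We also have $-E\le-\xi p\le g^-$. Therefore $|E|\le8g^++72H+6\varepsilon$.

Adding the bounds on $g^*$, $|g|$ and $|E|$ gives $\Sigma\le11g^++92H+8\varepsilon$. As $8\varepsilon=256\delta\Sigma\le\Sigma/2$, we conclude that $|E|\le\Sigma\le22g^++184H$. This proves (d).

**Step 3: The four items.** For an empty item $k$ and a full item $i$ of $\bar v$, let $A=c_k-\mu$ and $A'=\mu-c_i$. Call the pair *decisive* at $t$ if
$$\tfrac14(A+A')+2\delta A<0\quad\text{and}\quad\tfrac14(A+A')+2\delta A'<0\qquad\text{at }t.$$
Both expressions are affine in $t$, and they are nonnegative at $t^*$ by (b). So the set where a pair is decisive is either empty or a half-line that avoids $t^*$. On each side of $t^*$, choose a pair with the largest such half-line, if there is one. Let $\pi$ fix the items of these pairs as in $\bar v$. Whenever some pair is decisive at $t$, so is a pair fixed by $\pi$.

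Let $t\in I$, $v\in P_\pi$ and $r=v+\theta e_j$ with $0\le\theta\le\delta$. We must show that $f_\mu(t,r)\ge0$.

Suppose first that a pair is decisive at $t$. Apply (5) to a decisive pair fixed by $\pi$, with $\min\{x,x'\}=\frac14$. Adding the two defining inequalities shows that $A+A'<0$. Since $|x-x'|=|t-e^\top r|\le2\delta$, we get $xA+x'A'\le0$. Hence $f_\mu(t,r)\ge0$.

Suppose now that no pair is decisive at $t$. Let $M_1$ be the total increase of $v$ over $\bar v$ on the empty items of $\bar v$. Let $M_2$ be the total decrease on its full items. The integer vectors that define $v$ and $\bar v$ have the same sum, so their total increase equals their total decrease. Let $M$ be $\eta$ times this common value. By (4),
$$M\le M_1,M_2\le M+\min\{\delta,\,2\delta M\}.$$
Expanding $f_\mu$ around $\bar v$ gives
$$f_\mu(t,r)\ge H+M_1p+M_2q-|M_1-M_2|\,|\mu-\mu_0|+\theta\,(c_j-\mu),\tag{10}$$
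with all functions evaluated at $t$. There are three cases.

**Case 1:** $g\ge0$. By (6), (c) and (d), the right side of (10) is at least
$$(1-200\delta)H+(1-400\delta)Mg\ge0.$$

**Case 2:** $g<0$ and $H\ge2m\rho|g|$. We have $c_j-\mu\ge p-|\mu-\mu_0|$. Also, both $M_1+\theta$ and $M_2$ are at most $m\rho$. By (6) and (d), the right side of (10) is at least
$$H-m\rho|g|-400\delta H\ge0.$$

**Case 3:** $g<0$ and $H<2m\rho|g|$. Take the pair that attains $\alpha(t)$ and $\beta(t)$, so that $A+A'=g$. By (6) and (d),
$$\max\{A,A'\}\le|\mu-\mu_0|\le400m\rho|g|.$$
Since $800m\rho\delta<\frac14$, this pair is decisive at $t$. So this case does not occur. ∎

It remains to reach one of these two situations quickly. Let $v\in P$ be an unknown vertex of the box. In the splitting of $a$ from Lemma 2, $v$ selects all parts of its full items, and their total is $W$. We allow two kinds of *queries*.

- An *item query* asks whether a given item is empty or full.
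- A *prefix query* asks for the amount selected among the first $h$ parts.

There are at most $m+N$ queries, where $N=O(m(B+\log m))$. Each has at most $4m$ possible answers. The bisection in the next proof is of the kind used in the games of Karchmer and Wigderson (1990).

**Lemma 5.** *There is a bound $D=O(\log^2(mB))$ with the following property. For each valid inequality, an adaptive strategy with at most $D$ queries always ends with item answers that settle it.*

*Proof.* Cut $I$ at the crossing points of distinct lines $c_k$. This gives at most $m^2$ closed intervals of positive length, on each of which the order of the lines is fixed. Call such an interval *done* if we know an empty item $k$ and a full item $i$ with $c_k\le c_i$ on it. We maintain a consecutive block of intervals outside which all are done.

In each round, take the middle interval $T$ of the block. Fill the items greedily in increasing order of $c_k$ on $T$, obtaining $\bar x\in[0,1]^m$ with $a^\top\bar x=W$. Let $\chi$ be the indicator vector of the full items of $v$, so that $a^\top\chi=W$ as well.

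If $\bar x$ has a fractional coordinate, or if $\bar x_j>0$, query that item. Its value in $\chi$ differs from its value in $\bar x$. Otherwise $\bar x$ describes a vertex $\bar v\in P$ with $g\ge0$ on $T$. Query the items given by Lemma 4. If all answers agree with $\bar v$, the inequality is settled and we stop.

If we have not stopped, we know an item $k_0$ with $\chi_{k_0}\ne\bar x_{k_0}$. Give each part of each item $k\ne k_0$ a weight equal to its size times $\chi_k-\bar x_k$. The total weight is nonzero, and its sign is opposite to that of $\chi_{k_0}-\bar x_{k_0}$. Prefix queries reveal the prefix sums of these weights. So $\lceil\log_2N\rceil$ of them locate a part whose weight has the sign of the total. Query its item.

We now know an empty item $k$ with $\bar x_k>0$ and a full item $i$ with $\bar x_i<1$. By the greedy rule, $c_k\le c_i$ on $T$. As the lines are affine, this also holds on one whole side of $T$. The block is therefore at least halved.

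After $O(\log 2m)$ rounds, either we have stopped or every interval is done. In the latter case Lemma 3 applies. ∎

The strategy depends on the inequality, so the formulation must contain all strategies. This follows the conditioning idea of Sherali and Adams (1990) and the passage from protocols to formulations of Yannakakis (1991).

*Proof of Proposition 2.* We may assume that $P$ contains a vertex of the box. A *record* is a sequence of queries and answers that is consistent with some such vertex. For a record $R$ of length $D$, let $\hat C_R=C_\pi$, where $\pi$ consists of its item answers. For shorter records, define
$$\hat C_R=\bigcap_{\text{queries }Q}\ \operatorname{conv}\bigcup_{\text{answers }A}\hat C_{(R,Q,A)},$$
where the union runs over the answers that give a record.

By backward induction, $\hat C_R$ contains the lift of every point of the proposition whose vertex is consistent with $R$. In particular, $\hat C_\emptyset$ contains them all.

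Take any inequality valid for $\mathcal K$, and pad its strategy from Lemma 5 to exactly $D$ queries. The inequality holds on $\hat C_R$ for every final record of this strategy. By backward induction along the strategy, it holds on $\hat C_\emptyset$. Thus $\hat C_\emptyset\subseteq\mathcal K$.

Each level multiplies the size by $O(m(m+N))$. Together with (2), this gives size $2^{O(\log^3(mB))}$. ∎

*Proof of Theorem 1.* There are $m$ choices of $j$, at most $e^\top a+1=O(m^3\rho^2)$ choices of $W$, and $O(B)$ basic intervals. By Section 2.3 and Proposition 2, all edge points are covered by $O(m^4\rho^2B)$ sets, each of size $2^{O(\log^3(mB))}$. Their convex hull is $\mathcal K$. Proposition 1 contributes the factor $n2^{n-1}$. ∎

**Remark 1.** The first construction of Section 2.3 can also be used alone, between all consecutive subset sums. For $B$-bit integer bounds such that the numbers $u_i-l_i$ have $K$ distinct subset sums, it gives size $2^nK\,2^{O(\log^2(mB))}$ regardless of $\rho$. However, $K$ can be $2^m$ even when $\rho\le2$, which is why Section 2.4 is needed.

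### 2.5 The Exponential Factor Is Necessary

We use a result of Pelleriti and Pokutta (2026, Main Theorem 4). There is a constant $c>0$ such that, for every sufficiently large $k$, the stable set polytope of some graph on $k$ vertices has no semidefinite formulation of size below $\exp(ck)$.

**Proposition 3.** *Let $m\ge n$, $l=0$, $u=e$, $l'=0$, $u'=e$ and $L=U=\lfloor n/2\rfloor$. Then every semidefinite formulation of $\operatorname{conv}(\tilde{\mathcal T})$ has size $2^{\Omega(n)}$.*

*Proof.* Put $k=\lfloor n/2\rfloor$. By bilinearity, the hull is generated by the matrices $rr'^\top/k$, where $r$ and $r'$ are binary vectors with $k$ ones. The valid inequality $\sum_{i\le n}x_{ii}\le1$ is tight exactly when $r$ and $r'$ have the same support.

Given a graph on $[k]$, take the face on which this inequality is tight and $x_{ii'}=0$ for all edges $ii'$. Any stable set can be completed to a support of size $k$ with indices from $\{k+1,\dots,n\}$. So the map $X\mapsto(kx_{ii})_{i\le k}$ sends this face onto the stable set polytope. Neither operation increases the size. ∎

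## 3 The Pooling Problem

In the source-based rank formulation (Dey et al., 2020), a pool $i$ has a matrix $[x^s_{ij}]$. Its rows are the sources $S_i$ that can reach the pool, and its columns are the out-neighbors $N_i^+$. Arc and pool capacities bound its row, column and overall sums. The rank constraints on these matrices are the only nonconvex constraints of the model.

Replacing each rank-one set by its convex hull gives the strongest relaxation that convexifies these sets one pool at a time. It is contained in the row-wise, column-wise and row-column relaxations studied by Dey et al. (2020) and Jalilian and Kocuk (2023). Applying Theorem 1 to each pool gives its size.

**Corollary 1.** *Consider a generalized pooling instance with $V$ nodes and $B$-bit integer capacities. Suppose that $\min\{|S_i|,|N_i^+|\}\le n$ at every pool, and that the ratio of Theorem 1, taken on the longer side of the pool's matrix, is at most $\rho$. Then this relaxation is obtained by adding semidefinite constraints of total size $2^n\rho^2\,2^{O(\log^3(VB))}$ to the linear constraints of the model.*

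Time-indexed mining instances have this unbalanced shape. In the 2010 instance reported by Jalilian and Kocuk (2023), one stockpile receives 88 deliveries, while the 170 pools have 412 outgoing arcs in total. The constants in our construction are large, and we make no claim about its computational performance.

## 4 Conclusion

For $B$-bit integer data and $m\ge n$, we showed that the convex hull of the rank-one pooling set has an exact semidefinite formulation of size $2^n\rho^2\,2^{O(\log^3(mB))}$. We also showed that size $2^{\Omega(n)}$ is necessary in the worst case. Hence, when $\rho$ and $B$ are polynomial in $m$, formulations of quasi-polynomial size exist for all bounds if and only if $n$ is polylogarithmic in $m$.

Two questions remain open. The first is whether the factor $\rho^2$ can be removed. The second is whether polynomial size is possible for fixed $n$, even with equal capacities.

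## References

Alfaki, M. and Haugland, D. (2013). Strong formulations for the pooling problem. *J. Global Optim.* 56.

Balas, E. (1998). Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89.

Beiglböck, M., Hobson, D. and Norgilas, D. (2020). The potential of the shadow measure. arXiv:2008.09936.

Beiglböck, M. and Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. *Ann. Probab.* 44.

Beimel, A. and Weinreb, E. (2006). Monotone circuits for monotone weighted threshold functions. *Inform. Process. Lett.* 97.

Ben-Tal, A. and Nemirovski, A. (2001). *Lectures on Modern Convex Optimization.* SIAM.

Boland, N., Kalinowski, T., Rigterink, F. and Savelsbergh, M. (2015). A special case of the generalized pooling problem arising in the mining industry. Optimization Online.

Burer, S. (2009). On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.* 120.

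Burer, S., Natarajan, K. and Willemsen, R. (2026). On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. arXiv:2504.03996.

Dey, S. S. and Gupte, A. (2015). Analysis of MILP techniques for the pooling problem. *Oper. Res.* 63.

Dey, S. S. and Khajavirad, A. (2025). A second-order cone representable class of nonconvex quadratic programs. arXiv:2508.18435.

Dey, S. S., Kocuk, B. and Santana, A. (2020). Convexifications of rank-one-based substructures in QCQPs and applications to the pooling problem. *J. Global Optim.* 77.

Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization.* PhD thesis, University of California, Berkeley.

Haverly, C. A. (1978). Studies of the behavior of recursion for the pooling problem. *ACM SIGMAP Bull.* 25.

He, T., Liu, S. and Tawarmalani, M. (2023). Convexification techniques for fractional programs. arXiv preprint.

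Jalilian, M. and Kocuk, B. (2023). Improved rank-one-based relaxations and bound tightening techniques for the pooling problem. arXiv preprint.

Karchmer, M. and Wigderson, A. (1990). Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* 3.

Khajavirad, A. (2026). Tight semidefinite programming relaxations for sparse box-constrained quadratic programs. arXiv:2601.18545.

Luedtke, J., D'Ambrosio, C., Linderoth, J. and Schweiger, J. (2020). Strong convex nonlinear relaxations of the pooling problem. *SIAM J. Optim.* 30.

Pelleriti, N. and Pokutta, S. (2026). Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3.

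Tawarmalani, M. and Sahinidis, N. V. (2002). *Convexification and Global Optimization in Continuous and Mixed-Integer Nonlinear Programming.* Kluwer.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43.
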